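# WHEN THE MARTINGALE METHOD OF SHORTFALL RISK MINIMIZATION WORKS IN A DISCRETE TIME MARKET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the expected shortfall, with no lower bound on the final wealth, in an arbitrage-free market with finitely many dates and finitely many nonnegative prices. On a finite probability space, Kociński obtained the optimal hedge from a martingale measure solving an auxiliary maximization problem. We prove that on an arbitrary probability space such a measure exists for all integrable claims and all capitals below the super-replication cost if and only if the prices satisfy a weighted conditional integrability condition. If the condition fails, the method fails for a claim with at most three values, but a supermartingale measure always identifies the optimal hedges. We also find the rate of decay of the risk for convex, Lipschitz, nonaffine payoffs in incomplete one-stock markets with bounded i.i.d. returns under the Black–Scholes scaling.

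2020 *Mathematics Subject Classification:* Primary 91G20; Secondary 60G42, 60F10.

*Key words and phrases:* shortfall risk, martingale measure, dual attainment, incomplete market, large deviations.

## 1. Introduction

A seller of a claim $H$ whose capital $x$ is too small for super-hedging may instead minimize the expected uncovered part of the claim. With nonnegative final wealth this problem was treated by Föllmer and Leukert [11] and, in discrete time, by Nakano [16]. Without that constraint, explicit solutions are known in complete binomial and multinomial models and, under additional assumptions, in a trinomial model (see [10], [20]).

Kociński [13, Theorem 3.13] solved the unconstrained problem for one stock on a finite probability space. He showed that the minimal risk is the maximum of
$$
\frac{E^Q(H)-x}{\|dQ/dP\|_\infty}
$$
over martingale measures $Q$. An optimal strategy super-hedges a claim which differs from $H$ only where the density of a maximizing measure is largest.

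On general spaces, existence of optimal strategies and absence of a duality gap belong to the established theory (see [17], [18]), and we claim no novelty for them. The difficulty is whether a *martingale* measure attains the maximum. In utility maximization the dual domain must in general be enlarged, and various sufficient conditions are known under which a martingale measure is optimal (see [2], [3], [14]).

Our main result, Theorem 3.6, gives a condition which is both necessary and sufficient. In an arbitrage-free market with finitely many dates and nonnegative prices $S^1,\dots,S^d$, the maximum is attained for all integrable claims and all capitals below the super-replication cost exactly when
$$
E(m_{t+1}S^i_{t+1}\mid\mathcal F_t)<\infty\quad\text{for all }i\text{ and }t.
$$
The weights $m_t\in(0,1]$ come from a backward recursion which does not involve the claim, and they cannot be omitted. The theorem also provides a version of the method which is valid without this condition. The process $m$ is an analogue of the opportunity process of quadratic hedging [6]. A recursive criterion for a different question, lower bounds on martingale densities, is due to Rokhlin [19].

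Our second result, Theorem 3.11, solves the auxiliary problem asymptotically. It concerns incomplete one-stock markets with $T$ bounded i.i.d. returns under the Black–Scholes scaling, and convex, Lipschitz, nonaffine payoffs. If $x$ is below the Black–Scholes price, the risk is $\exp(-\kappa\sqrt T+o(\sqrt T))$ with an explicit $\kappa\ge0$. If $x$ lies strictly between that price and the limiting super-replication cost, the risk is
$$
\exp\big(-Th(v)+O(\sqrt T\log T)\big),
$$
where $v$ is the implied variance of $x$ and $h$ is a Cramér transform. Entropy plays a related role in the scaling limits of exponential hedging [7], [9], which concern utility-based prices. To our knowledge, both the criterion and this rate are new.

Section 2 describes the market and lists the facts we use. Sections 3.1 and 3.2 lead to the main theorem, and Section 3.3 treats i.i.d. returns.

## 2. The model

Let $(\Omega,\mathcal F,P)$ be a probability space with a filtration $(\mathcal F_t)_{t=0}^T$, where $\mathcal F_0$ is trivial and $\mathcal F_T=\mathcal F$. We write $E$ for $E^P$. Relations between random variables hold almost surely, and conditional expectations of nonnegative variables may be infinite.

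The interest rate is zero. The price process $S$ is adapted and takes values in $[0,\infty)^d$. It need not be integrable. Put
$$
\Delta S_{t+1}=S_{t+1}-S_t,\qquad \sigma_t=S_t^1+\dots+S_t^d.
$$
A *strategy* is an adapted $\mathbb R^d$-valued process $\beta=(\beta_t)_{t=0}^{T-1}$, and $B$ is the set of all strategies. The wealth process is
$$
V_t(x,\beta)=x+\sum_{k<t}\beta_k\cdot\Delta S_{k+1}.
$$
We call $V_T(0,\beta)$ a *gain*. Throughout we assume *no arbitrage*: every nonnegative gain is zero.

For a probability measure $Q\ll P$ with bounded density put
$$
G_Q=dQ/dP,\qquad y_Q=1/\|G_Q\|_\infty .
$$
Let $\mathbf Q$ be the set of those measures of this kind under which $S$ is a martingale. We use the following known results.

**(F1)** The set $\mathbf Q$ contains a measure $Q^0$ equivalent to $P$. The convex cone of real random variables dominated by a gain is closed under convergence in probability [8, Chapter 6].

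**(F2)** If $Q\in\mathbf Q$ and $E^Q(V_T(x,\beta)^-)<\infty$, then $V(x,\beta)$ is a $Q$-martingale [12, Theorem 5.14].

**(F3)** For random variables $Y_n\ge0$ there exist $\tilde Y_n\in\operatorname{conv}\{Y_n,Y_{n+1},\dots\}$ converging almost surely in $[0,\infty]$ [8, Lemma 9.8.1].

**(F4)** (Simons' inequality [21].) Let $(F_n)$ be a uniformly bounded sequence of real functions on a nonempty set $\mathcal E$. Suppose that $\sum_n\lambda_nF_n$ attains its supremum whenever $\lambda_n\ge0$ and $\sum_n\lambda_n=1$. Then
$$
\sup_{\mathcal E}\,\limsup_n F_n\ \ge\ \inf\Big\{\sup_{\mathcal E}F:\ F\in\operatorname{conv}\{F_1,F_2,\dots\}\Big\}.
$$

## 3. The shortfall risk minimization

A *claim* is a nonnegative $H\in L^1(P)$. A strategy *super-hedges* a random variable $X$ from $x$ if $V_T(x,\beta)\ge X$. The super-replication cost $V^*\in[0,\infty]$ is the infimum of the capitals from which $H$ can be super-hedged.

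As in [13], we consider the dynamic problem
$$
R(x,H)=\inf_{\beta\in B}E\big((H-V_T(x,\beta))^+\big),\tag{3.1}
$$
the static problem
$$
\inf\Big\{E(H-X):\ X\in L^1(P),\ X\le H,\ \sup_{Q\in\mathbf Q}E^Q(X)\le x\Big\},\tag{3.2}
$$
and the auxiliary problem
$$
\sup_{Q\in\mathbf Q}y_Q\big(E^Q(H)-x\big).\tag{3.3}
$$

### 3.1. The value of the auxiliary problem

For a bounded random variable $Z$ write $Z_t=E(Z\mid\mathcal F_t)$. Define
$$
\mathcal D=\{yG_Q:\ Q\in\mathbf Q,\ 0\le y\le y_Q\}.
$$
Equivalently, $Z\in\mathcal D$ if $0\le Z\le1$ and $(Z_tS_t)$ is a $P$-martingale. In particular $\mathcal D$ is convex.

Let $\overline{\mathcal D}$ be the closure of $\mathcal D$ in $L^2(P)$. It is weakly compact, and each of its elements is an almost sure limit of a sequence in $\mathcal D$. For $f\in L^1(P)$, truncation of $f$ shows that $Z\mapsto E(Zf)$ is weakly continuous on $\overline{\mathcal D}$.

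For a real random variable $f$ with $f^+\in L^1(P)$ put
$$
\rho(f)=\inf_{\beta\in B}E\big((f-V_T(0,\beta))^+\big).
$$
The next result is of a standard type. We prove it because we need it when neither $S$ nor $f^-$ is integrable.

**PROPOSITION 3.1.** *The infimum defining $\rho(f)$ is attained, and $\rho(f)=\sup_{Z\in\mathcal D}E(Zf)$. If $W$ is an optimal gain, $Z\in\mathcal D$ and $Zf\in L^1(P)$, then*
$$
\rho(f)-E(Zf)=E\big((1-Z)(f-W)^+\big)+E\big(Z(f-W)^-\big).\tag{3.4}
$$

*Proof.* Let $s=\sup_{\mathcal D}E(Zf)\in[0,\infty)$. Take a gain $W$ with $(f-W)^+\in L^1(P)$ and $Z\in\mathcal D$ with $Zf\in L^1(P)$. Since $W^-\le(f-W)^++f^-$, (F2) gives $E(ZW)=0$. Hence $E((f-W)^+)-E(Zf)$ equals the right side of (3.4), which is nonnegative. Thus $s\le\rho(f)$, and it remains to find a gain $W$ with $E((f-W)^+)\le s$.

Put
$$
\varphi_n=1\wedge\frac{n}{1+|f|+\sigma_0+\dots+\sigma_T}.
$$
On $L^1(\varphi_n\,dP)$ consider the nonnegative sublinear functional
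$$
p(X)=\inf\big\{E\big(\varphi_n(X-V_T(0,\beta))^+\big):\ \beta\text{ bounded}\big\}.
$$
By the Hahn–Banach theorem there is a linear functional $\ell\le p$ with $\ell(f)=p(f)$. As $\ell(X)\le E(\varphi_nX^+)$, we have $\ell(X)=E(ZX)$ for some $Z$ with $0\le Z\le\varphi_n$. The functional $p$ vanishes on the linear space of gains of bounded strategies, so $\ell$ vanishes there too. Therefore $Z\in\mathcal D$ and $p(f)\le s$.

Choose a gain $W_n$ such that $Y_n=(f-W_n)^+$ satisfies $E(\varphi_nY_n)\le s+1/n$. Let $\tilde Y_n\to Y$ be given by (F3). For $n\ge k$ we have $E(\varphi_k\tilde Y_n)\le s+1/n$. Fatou's lemma and $\varphi_k\uparrow1$ give $E(Y)\le s$. Each $f-\tilde Y_n$ is dominated by a gain, so by (F1) there is a gain $W\ge f-Y$. Then $E((f-W)^+)\le s$. ∎

In particular, for every $x\in\mathbb R$,
$$
R(x,H)=\sup_{Q\in\mathbf Q}y_Q\big(E^Q(H)-x\big)^+,\tag{3.5}
$$
and $R(x,H)>0$ exactly when $x<V^*$. Taking $f=X-x$ with $X\in L^1(P)$, we also obtain
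$$
X\text{ can be super-hedged from }x\iff\sup_{Q\in\mathbf Q}E^Q(X)\le x.\tag{3.6}
$$

### 3.2. Existence of an optimal martingale measure

Define $m_T=1$ and
$$
m_t=\operatorname*{ess\,inf}_{\theta}E\big(m_{t+1}(1-\theta\cdot\Delta S_{t+1})^+\mid\mathcal F_t\big),\tag{3.7}
$$
where $\theta$ runs over all $\mathcal F_t$-measurable random vectors. Taking $\theta=0$ shows that $m_t\le1$. Our condition is
$$
E(m_{t+1}\sigma_{t+1}\mid\mathcal F_t)<\infty\quad\text{for }t=0,\dots,T-1.\tag{I}
$$

**LEMMA 3.2.** *For all $t$, $Z\in\mathcal D$ and $\beta\in B$,*
$$
Z_t\le m_t,\qquad E\big(m_tV_t(0,\beta)^-\big)\le E\big(V_T(0,\beta)^-\big).
$$
*Moreover, $m_t>0$.*

*Proof.* We have $Z_T\le m_T$. Suppose that $Z_{t+1}\le m_{t+1}$, and let $\theta$ be $\mathcal F_t$-measurable. On each set $\{|\theta|\le k\}$,
$$
Z_t=E\big(Z_{t+1}(1-\theta\cdot\Delta S_{t+1})\mid\mathcal F_t\big)\le E\big(m_{t+1}(1-\theta\cdot\Delta S_{t+1})^+\mid\mathcal F_t\big).
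$$
Hence $Z_t\le m_t$. The choice $Z=y_{Q^0}G_{Q^0}$ gives $m_t>0$.

Write $V=V(0,\beta)$. On $\{V_t<0\}$ we have $V_{t+1}^-=V_t^-(1-\theta\cdot\Delta S_{t+1})^+$ with $\theta=\beta_t/V_t^-$. Thus $m_tV_t^-\le E(m_{t+1}V_{t+1}^-\mid\mathcal F_t)$, and the second inequality follows by iteration. ∎

**LEMMA 3.3.** *Let $Z\in\overline{\mathcal D}$. Each process $(Z_tS_t^i)$ is a supermartingale. The number $E(Z(\sigma_0-\sigma_T))$ is nonnegative, and it is zero if and only if $Z\in\mathcal D$.*

*Proof.* Take $Z^n\in\mathcal D$ with $Z^n\to Z$ almost surely. Then $Z^n_t\to Z_t$ almost surely, and the conditional Fatou lemma gives the first assertion. A supermartingale is a martingale exactly when its initial and final expectations agree. This gives the second assertion. ∎

The next two proofs use the bounded variables
$$
f_n=\sigma_0-(\sigma_T\wedge n).
$$
For $Z\in\mathcal D$ we have
$$
F_n(Z):=E(Zf_n)=E\big(Z(\sigma_T-n)^+\big)\in[0,\sigma_0],\qquad F_n(Z)\downarrow0.\tag{3.8}
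$$

**LEMMA 3.4.** *We have $\mathcal D=\overline{\mathcal D}$ if and only if* (I) *holds.*

*Proof.* Assume (I), and let $Z^n\in\mathcal D$ converge almost surely to $Z$. By Lemma 3.2, $Z^n_{t+1}S^i_{t+1}\le m_{t+1}\sigma_{t+1}$. On each set $\{E(m_{t+1}\sigma_{t+1}\mid\mathcal F_t)\le k\}$, dominated convergence lets us pass to the limit in
$$
E(Z^n_{t+1}S^i_{t+1}\mid\mathcal F_t)=Z^n_tS^i_t .
$$
Thus $Z\in\mathcal D$.

Conversely, assume $\mathcal D=\overline{\mathcal D}$. We shall find strategies with integrable losses which are close to a short position in all the stocks. By weak compactness and Dini's theorem, the convergence in (3.8) is uniform. Hence $\rho(f_n)\to0$. Let $\beta^n$ be optimal for $f_n$ and put $Y_n=(f_n-V_T(0,\beta^n))^+$, so that $E(Y_n)\to0$.

Let $e=(1,\dots,1)$ and $\tilde\beta^n=\beta^n+e$. Then
$$
V_T(0,\tilde\beta^n)\ge f_n-Y_n+\sigma_T-\sigma_0\ge-Y_n.
$$
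By (F2), $V(0,\tilde\beta^n)$ is a $Q^0$-martingale, and
$$
E^{Q^0}|V_T(0,\tilde\beta^n)|\le2E^{Q^0}(Y_n)\to0.
$$
Fix $t<T$ and write $\Delta=\Delta S_{t+1}$. It follows that $\tilde\beta^n_t\cdot\Delta\to0$ in probability.

We remove redundant positions by the usual projection. Let
$$
\Gamma=E\Big(\frac{\Delta\Delta^{\top}}{1+|\Delta|^2}\ \Big|\ \mathcal F_t\Big),
$$
and let $\Pi=\lim_{\varepsilon\downarrow0}\Gamma(\Gamma+\varepsilon\,\mathrm{Id})^{-1}$ be the orthogonal projection onto the range of $\Gamma$. It is $\mathcal F_t$-measurable. Since $(\mathrm{Id}-\Pi)\Gamma(\mathrm{Id}-\Pi)$ has trace zero, $\Pi\Delta=\Delta$.

Put $\theta_n=\Pi\tilde\beta^n_t$ and $\eta_n=\theta_n/(1\vee|\theta_n|)$. Let $\lambda>0$ be the least positive eigenvalue of $\Gamma$, with $\lambda=1$ where $\Gamma=0$. Then
$$
\lambda|\eta_n|^2\le\eta_n^\top\Gamma\eta_n\le E\big(1\wedge(\tilde\beta_t^n\cdot\Delta)^2\mid\mathcal F_t\big).
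$$
The right side tends to zero in $L^1(P)$. Hence the sets $A_n=\{|\theta_n|\le1/2\}\in\mathcal F_t$ satisfy $P(A_n)\to1$.

Prices are nonnegative, so on $A_n$ we have
$$
-\beta^n_t\cdot\Delta=(e-\theta_n)\cdot\Delta\ge\tfrac12\sigma_{t+1}-\tfrac32\sigma_t ,
$$
and therefore
$$
\sigma_{t+1}\le2V_{t+1}(0,\beta^n)^-+2|V_t(0,\beta^n)|+3\sigma_t.
$$
The last two terms are finite and $\mathcal F_t$-measurable. By Lemma 3.2,
$$
E\big(m_{t+1}V_{t+1}(0,\beta^n)^-\big)\le E(Y_n+f_n^-)<\infty.
$$
Thus $E(m_{t+1}\sigma_{t+1}\mid\mathcal F_t)$ is finite on every $A_n$, which proves (I). ∎

We next turn the failure of closedness into a claim for which (3.3) has no solution. The use of Simons' inequality to link attainment with compactness is known from James' theorem and from the theory of risk measures (see [5]).

**LEMMA 3.5.** *If $\mathcal D\ne\overline{\mathcal D}$, there are disjoint events $A_+,A_-$ such that*
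$$
\sup_{Z\in\mathcal D}E\big(Z(\mathbf 1_{A_+}-\mathbf 1_{A_-})\big)=P(A_+)>0
$$
*and the supremum is not attained.*

*Proof.* Take $Z^*\in\overline{\mathcal D}\setminus\mathcal D$. By Lemma 3.3, for every $n$,
$$
E(Z^*f_n)\ge\delta:=E(Z^*(\sigma_0-\sigma_T))>0.
$$
By continuity, each finite convex combination of the $F_n$ has supremum at least $\delta$ on $\mathcal D$. On the other hand, the $F_n$ are uniformly bounded and tend pointwise to zero on $\mathcal D$, by (3.8). Hence (F4) gives weights $\lambda_n\ge0$ with sum 1 such that $\sum\lambda_nF_n$ has no maximum on $\mathcal D$.

Put $f=\sum\lambda_nf_n$. Then $\sigma_0-\sigma_T\le f\le\sigma_0$. For every $Z\in\mathcal D$ the variable $Zf$ is integrable, and $E(Zf)=\sum\lambda_nF_n(Z)$ by dominated convergence. Let $W$ be an optimal gain for $f$, and set
$$
A_+=\{f>W\},\qquad A_-=\{f<W\}.
$$
Since $Z=0$ is not a maximizer, $\rho(f)>0$, and so $P(A_+)>0$.

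By (3.4), a maximizing sequence for $E(Zf)$ tends in probability to 1 on $A_+$ and to 0 on $A_-$. This gives the stated value of the supremum. An element of $\mathcal D$ attaining it would equal 1 on $A_+$ and 0 on $A_-$. By (3.4) it would maximize $E(Zf)$, which is impossible. ∎

**THEOREM 3.6.** *Consider the market of Section 2.*

(i) *Let $H$ be a claim and $x<V^*$. Problems* (3.1)–(3.3) *have the same value, and* (3.1) *and* (3.2) *have solutions. The functional $E(Z(H-x))$ attains its maximum $R(x,H)$ on $\overline{\mathcal D}$. Every maximizer has the form $y_{\hat Q}G_{\hat Q}$, where $\hat Q$ is a probability measure under which all prices are supermartingales.*

(ii) *For any such $\hat Q$, a strategy $\beta$ solves* (3.1) *if and only if $V=V_T(x,\beta)$ is $\hat Q$-integrable and*
$$
V\ge H\ \text{ on }\{y_{\hat Q}G_{\hat Q}<1\},\qquad V\le H\ \text{ on }\{G_{\hat Q}>0\},\qquad E^{\hat Q}(V)=x.\tag{3.9}
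$$
*Every solution of* (3.2) *has the form*
$$
\hat X=H-Y\mathbf 1_{\{y_{\hat Q}G_{\hat Q}=1\}},\qquad Y\ge0.\tag{3.10}
$$
*It can be super-hedged from $x$, and every strategy which does so solves* (3.1).

(iii) *The following are equivalent:*

- (a) *condition* (I) *holds;*
- (b) *for every claim and every $x<V^*$, each measure $\hat Q$ in* (i) *belongs to $\mathbf Q$;*
- (c) *for every claim and every $x<V^*$, problem* (3.3) *has a solution;*
- (d) *problem* (3.3) *has a solution for $x=1$ and every $\{0,1,2\}$-valued claim with $V^*>1$.*

*Proof.* (i) By Proposition 3.1 and (3.5), problem (3.1) has a solution, and its value is positive and equals that of (3.3). If $X$ is feasible in (3.2), then by (3.6) it can be super-hedged from $x$, and any such hedge has shortfall at most $H-X$. If $\beta$ solves (3.1), then $H\wedge V_T(x,\beta)$ is feasible in (3.2), with value $R(x,H)$. Thus (3.2) has the same value and has a solution. This also proves the last sentence of (ii).

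By weak compactness and continuity there is a maximizer $Z\in\overline{\mathcal D}$, and the maximum is $R(x,H)$. Let $V$ be any optimal final wealth. Apply (3.4) with $f=H-x$ to a sequence in $\mathcal D$ converging almost surely to $Z$. Fatou's lemma yields
$$
(1-Z)(H-V)^+=0,\qquad Z(H-V)^-=0.\tag{3.11}
$$
Since $P(V<H)>0$, we get $\|Z\|_\infty=1$. Hence $Z=y_{\hat Q}G_{\hat Q}$ for $G_{\hat Q}=Z/E(Z)$. Lemma 3.3 gives the supermartingale property.

(ii) The first two conditions in (3.9) are the same as (3.11). They imply $(H-V)^+=Z(H-V)$. So under them the expected shortfall is finite exactly when $V$ is $\hat Q$-integrable, and then
$$
E((H-V)^+)=y_{\hat Q}E^{\hat Q}(H-V)=R(x,H)+y_{\hat Q}\big(x-E^{\hat Q}(V)\big).
$$
This proves the characterization. If $\hat X$ solves (3.2) and $V$ is the final wealth of its super-hedge from $x$, then $(H-V)^+\le H-\hat X$ with equal expectations. So the two sides are equal, and (3.11) gives (3.10).

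(iii) Lemma 3.4 shows that (a) implies (b). By (i), (b) implies (c), and clearly (c) implies (d). If (a) fails, Lemmas 3.4 and 3.5 provide the events $A_\pm$. Let $H=1+\mathbf 1_{A_+}-\mathbf 1_{A_-}$. Then $R(1,H)=P(A_+)>0$, so $V^*>1$, and (3.3) has no solution for $x=1$. ∎

**REMARK 3.7.** Condition (I) holds whenever prices are conditionally integrable, in particular when $\Omega$ is finite. In [13] the modified claim is written as $HC$, with $C\le1$, on $\{y_{\hat Q}G_{\hat Q}=1\}$. This agrees with (3.10) when $H>0$, but in general the additive form is needed. For instance, let $T=1$, $S_0=2$, $P(S_1=3)=2/3$, $P(S_1=1)=1/3$, $H=S_1-1$ and $x=1/2$. The whole shortfall then occurs on $\{S_1=1\}$, where $H=0$.

**EXAMPLE 3.8.** Let $d=1$, $S_0=2$ and $P(S_1=j)=1/(j(j+1))$ for $j\ge1$, with the natural filtration.

If $T=1$, condition (I) fails. Take $H=2(2-S_1)^+$ and $x=1$. Short positions have infinite expected shortfall, and the zero strategy is optimal. By (3.9), $\hat Q$ is concentrated on $\{S_1=1\}$, so it is not a martingale measure.

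Now add a second period, in which $S_2=S_1/2$ with conditional probability $1/(2S_1)$ and $S_2=3S_1/2$ otherwise. Formula (3.7) gives $m_1=1/S_1$. Hence (I) holds although $E(S_1)=\infty$. Thus the weights in (I) cannot be dropped.

### 3.3. The incomplete model with i.i.d. returns

Let $\xi,\xi_1,\xi_2,\dots$ be bounded i.i.d. variables with mean zero and variance $v_0$. Assume that their support has at least three points, and let $a<0<b$ be its least and greatest points. Then $v_0<-ab$, because $E((\xi-a)(b-\xi))>0$.

Fix $\mu\in\mathbb R$ and $S_0>0$. In the market with $T$ periods let $d=1$, let the filtration be generated by the $\xi_t$, and let
$$
S_t=S_{t-1}(1+r_t),\qquad r_t=\frac{\xi_t}{\sqrt T}+\frac\mu T .
$$
Choose $c$ independent of $T$ with $|r_t|\le c/\sqrt T$. We take $T$ so large that $c/\sqrt T\le1/2$ and $a<-\mu/\sqrt T<b$. The market is then arbitrage-free and satisfies (I). Put
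$$
M_t=\sum_{k\le t}r_k,\qquad J_t=\sum_{k\le t}r_k^2,\qquad \varepsilon_T=\frac{\log T}{\sqrt T}.
$$

Let $H=g(S_T)$, where $g:(0,\infty)\to[0,\infty)$ is convex, Lipschitz and not affine. Write $R_T(x)=R(x,H)$. For $x\ge0$ let $R_T^+(x)\ge R_T(x)$ be the minimal risk under the additional constraint $V_T(x,\beta)\ge0$.

With $N$ standard normal, the Black–Scholes price for total variance $w$ is
$$
u(s,w)=E\,g\big(se^{\sqrt wN-w/2}\big),\qquad U(w)=u(S_0,w).
$$
For $w>0$ we have $u_w=\frac12s^2u_{ss}>0$. In particular $U'>0$. Finally, define
$$
\Lambda(\alpha,\gamma)=\log Ee^{\alpha\xi+\gamma\xi^2},\qquad h(v)=\sup_{\alpha,\gamma\in\mathbb R}\big(\gamma v-\Lambda(\alpha,\gamma)\big).
$$

Below, $C$ denotes constants independent of $T$ and $Q$. For $Q\in\mathbf Q$ we have $E^Q(S_T^2)\le S_0^2(1+c^2/T)^T$. Doob's inequality and the Cauchy–Schwarz inequality give
$$
E^Q\big(\max_tS_t^2\big)\le C,\qquad E^Q(H\mathbf 1_A)\le C\,Q(A)^{1/2}\quad(A\in\mathcal F).\tag{3.12}
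$$

The next lemma is a quantitative discrete form of hedging with a variance budget, an idea due to Bick [4] and Mykland [15].

**LEMMA 3.9.** *Fix $\bar w>0$. For all large $T$, all $Q\in\mathbf Q$ and all $0<w\le\bar w$,*
$$
E^Q(H\mathbf 1_{\{J_T\le w\}})\le U(w)+C\varepsilon_T,\tag{3.13}
$$
$$
E^Q(H)\ge U(w)-C\varepsilon_T-C\,Q(J_T<w)^{1/2}.\tag{3.14}
$$

*Proof.* We have $u_s(s,w)=E\,g'(se^{\sqrt wN+w/2})$ with $g'$ bounded. Differentiating the Gaussian kernel in $\log s$ and using $u_w=\frac12s^2u_{ss}$, we get, for $w$ in a bounded subset of $(0,\infty)$,
$$
|s^j\partial_s^j\partial_w^ku(s,w)|\le Cs\,w^{(1-j-2k)/2},\qquad 1\le j+2k\le6.\tag{3.15}
$$
In particular $|u(s,w)-u(s,w')|\le Cs|w-w'|^{1/2}$, also for $w'=0$.

The function $\phi(r)=u(s(1+r),w-r^2)$ satisfies $\phi'(0)=su_s$ and $\phi''(0)=s^2u_{ss}-2u_w=0$. By (3.15), $|\phi'''(r)|\le Cs/w$ when $|r|\le1/2$ and $r^2\le w/2$.

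Put $\delta=c^2/T$, $w_t=w+2\delta-J_t$ and $\tau=\min\{t:J_t>w\}\wedge T$. For $t<\tau$ we have $r_{t+1}^2\le\delta\le w_t/2$. Taylor's formula gives
$$
\big|u(S_{t+1},w_{t+1})-u(S_t,w_t)-u_s(S_t,w_t)\Delta S_{t+1}\big|\le\frac{CS_t}{\sqrt T}\,\frac{r_{t+1}^2}{w_t}.
$$
Since $w_\tau\ge\delta$,
$$
\sum_{t<\tau}\frac{r_{t+1}^2}{w_t}\le\log\frac{w_0}{w_\tau}\le C\log T.
$$
Sum over $t<\tau$ and take expectations. The martingale terms vanish, so (3.12) and $|U(w_0)-U(w)|\le C\sqrt\delta$ yield
$$
|E^Qu(S_\tau,w_\tau)-U(w)|\le C\varepsilon_T.
$$

On $\{J_T\le w\}$ we have $\tau=T$ and $H\le u(S_\tau,w_\tau)$. As $u\ge0$, this proves (3.13).

By convexity, $E^Q(H)\ge E^Qg(S_\tau)$. The difference $u(S_\tau,w_\tau)-g(S_\tau)$ is always at most $CS_\tau$. On $\{J_T\ge w\}$ we have $w_\tau\le2\delta$, so there it is at most $CS_\tau\sqrt\delta$. Together with (3.12) this proves (3.14). ∎

Put
$$
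\pi_T=\inf_{\theta\in\mathbb R}E\big((1-\theta r_1)^+\big),\qquad
\kappa=\begin{cases}\mu/b&\text{if }\mu\ge0,\\ \mu/a&\text{if }\mu<0.\end{cases}
$$

**LEMMA 3.10.** *There is a Borel function $\zeta_T:\mathbb R\to[0,1]$ with $E\zeta_T(\xi_1)=\pi_T$ and $E(\zeta_T(\xi_1)r_1)=0$. Moreover,*
$$
\max_{Q\in\mathbf Q}y_Q=\pi_T^T=\exp\big(-\kappa\sqrt T+o(\sqrt T)\big).
$$

*Proof.* Apply Proposition 3.1 and Lemma 3.4 to the first period alone, with $f=1$. They show that $\pi_T$ is the maximum of $E\zeta(\xi_1)$ over $[0,1]$-valued $\zeta$ with $E(\zeta(\xi_1)r_1)=0$. Let $\zeta_T$ be a maximizer. Then $\prod_t\zeta_T(\xi_t)$ belongs to $\mathcal D$ and has mean $\pi_T^T$. Conversely, using constant multiples of $1/S_t$ in (3.7) gives $m_t\le\pi_T^{T-t}$. So $y_Q\le\pi_T^T$ by Lemma 3.2.

It remains to show that $\sqrt T(1-\pi_T)\to\kappa$. If $\mu=0$, then $\pi_T=1$. Let $\mu>0$. The constraint on $\zeta$ reads
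$$
E\big((1-\zeta(\xi))(\xi+\mu/\sqrt T)\big)=\mu/\sqrt T,
$$
so $1-\pi_T\ge\mu/(b\sqrt T+\mu)$. For fixed $0<b'<b$ and large $T$, the constraint is met by $\zeta=1-q\mathbf 1_{(b',b]}$ with some $q\in[0,1]$. This gives $1-\pi_T\le\mu/(b'\sqrt T)$. The case $\mu<0$ is symmetric. ∎

**THEOREM 3.11.** *In the model of this subsection the following hold as $T\to\infty$.*

(i) *For every $x\in\mathbb R$,*
$$
R_T(x)/\pi_T^T\to(U(v_0)-x)^+.
$$

(ii) *If $x=U(v)$ with $v_0<v<-ab$, then $0<h(v)<\infty$, and both $\log R_T(x)$ and $\log R_T^+(x)$ equal*
$$
-Th(v)+O(\sqrt T\log T).
$$
*For a sufficiently large constant $K$, this rate is achieved by super-hedging from $x$ the claim $H\mathbf 1_{\Omega\setminus N_T}$, where*
$$
N_T=\{J_T>v-K\varepsilon_T,\ |M_T|\le\log T\}.
$$

(iii) *If $x>U(-ab)$, then $R_T(x)=R_T^+(x)=0$ for all large $T$.*

*Proof.* (i) Fix $0<\eta<v_0$. By Hoeffding's inequality, $P(|J_T-v_0|>\eta)$ decays exponentially in $T$. Since $Q\le P/y_Q$, we have $Q(|J_T-v_0|>\eta)\to0$ uniformly over those $Q\in\mathbf Q$ with $y_Q\ge\exp(-T^{3/4})$. Apply Lemma 3.9 with $w=v_0\pm\eta$ and (3.12), and let $\eta\downarrow0$. It follows that $E^Q(H)\to U(v_0)$ uniformly over these measures.

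By Lemma 3.10, for large $T$ the greatest $y_Q$ among them is $\pi_T^T$. The remaining measures contribute at most $C\exp(-T^{3/4})=o(\pi_T^T)$ to (3.5). This proves (i).

(ii) The bounded vector $(\xi,\xi^2)$ is not concentrated on a line. Hence $\Lambda$ is strictly convex, and $\nabla\Lambda$ is a diffeomorphism of $\mathbb R^2$ onto the interior of the convex hull of the support of this vector [1, Chapter 9]. The point $(0,v_0)=\nabla\Lambda(0,0)$ is interior. The point $(0,-ab)$ lies on the chord joining $(a,a^2)$ and $(b,b^2)$. So $(0,v)$ is interior. Choose $(\alpha,\gamma)$ with $\nabla\Lambda(\alpha,\gamma)=(0,v)$. Strict convexity gives
$$
h(v)=\gamma v-\Lambda(\alpha,\gamma)\in(0,\infty),\qquad \gamma(v-v_0)>0.
$$

*Upper bound.* By Azuma's inequality, $Q(|M_T|>\log T)\le1/T$ for all large $T$ and all $Q\in\mathbf Q$. From (3.12) and (3.13),
$$
E^Q(H\mathbf 1_{\Omega\setminus N_T})\le U(v-K\varepsilon_T)+C\varepsilon_T,
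$$
with $C$ independent of $K$. Since $U'(v)>0$, we can fix $K$ so that the right side is at most $x$ for large $T$. By (3.6), the claim $H\mathbf 1_{\Omega\setminus N_T}$ can then be super-hedged from $x$. Any such hedge has nonnegative final wealth and expected shortfall at most $E(H\mathbf 1_{N_T})$.

On $N_T$ we have $S_T\le S_0e^{M_T}\le S_0T$, so $H\le CT$. Furthermore,
$$
\sum_t\xi_t=\sqrt T(M_T-\mu),\qquad \sum_t\xi_t^2=TJ_T-2\mu M_T+\mu^2.
$$
As $\gamma>0$, on $N_T$ we obtain
$$
\sum_t\big(\alpha\xi_t+\gamma\xi_t^2-\Lambda(\alpha,\gamma)\big)\ge Th(v)-C\sqrt T\log T.
$$
The exponential of the left side has $P$-mean 1. Markov's inequality therefore gives
$$
R_T^+(x)\le E(H\mathbf 1_{N_T})\le\exp\big(-Th(v)+C\sqrt T\log T\big).
$$

*Lower bound.* Let $v_T=v+K'\varepsilon_T$, with $K'>1$ to be chosen. For large $T$ define $(\alpha_T,\gamma_T)$ by
$$
\nabla\Lambda(\alpha_T,\gamma_T)=(-\mu/\sqrt T,\ v_T).
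$$
Then $(\alpha_T,\gamma_T)=(\alpha,\gamma)+O(\varepsilon_T)$. Put
$$
L_t=\sum_{k\le t}\big(\alpha_T\xi_k+\gamma_T\xi_k^2-\Lambda(\alpha_T,\gamma_T)\big),\qquad dQ^*=e^{L_T}\,dP.
$$
Under $Q^*$ the returns are i.i.d. and centred, and $E^{Q^*}(J_T)=v_T-\mu^2/T$. The increments of $L$ are bounded uniformly in $T$. Their $Q^*$-mean is $h_T=h(v)+O(\varepsilon_T)$, which is positive for large $T$. By Hoeffding's inequality and its maximal version, the event
$$
A=\Big\{\max_tL_t\le Th_T+\sqrt T\log T\Big\}\cap\{J_T\ge v_T-\varepsilon_T\}
$$
satisfies $Q^*(A)\ge1-1/T$ for large $T$.

The density $e^{L_T}$ may be too large on rare paths, so we modify it there. Let
$$
\tau=\min\{t:L_t>Th_T+\sqrt T\log T\}\wedge T,\qquad
G_Q=e^{L_\tau}\prod_{t=\tau+1}^T\frac{\zeta_T(\xi_t)}{\pi_T}.
$$
Each one-period factor of $G_Q$ has conditional mean 1 and makes the corresponding return conditionally centred. Hence $G_Q$ is the density of a measure $Q\in\mathbf Q$. The bound on the increments of $L$ and Lemma 3.10 give
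$$
\log(1/y_Q)\le Th(v)+O(\sqrt T\log T).
$$

The densities of $Q$ and $Q^*$ agree on $A$, so $Q(J_T<v_T-\varepsilon_T)\le1/T$. By (3.14),
$$
E^Q(H)\ge U\big(v+(K'-1)\varepsilon_T\big)-C\varepsilon_T,
$$
with $C$ independent of $K'$. Fix $K'$ so that the right side is at least $x+\varepsilon_T$ for large $T$. Then (3.5) yields
$$
R_T(x)\ge y_Q\varepsilon_T\ge\exp\big(-Th(v)-C\sqrt T\log T\big).
$$
Since $R_T\le R_T^+$, this proves (ii).

(iii) Let $a_T$ and $b_T$ be the endpoints of the support of $r_t$. For $Q\in\mathbf Q$, the inequality $(r_t-a_T)(b_T-r_t)\ge0$ gives $E^Q(r_t^2\mid\mathcal F_{t-1})\le-a_Tb_T$. Also $-Ta_Tb_T\to-ab$. Choose $w>-ab$ with $U(w)<x$. By Azuma's inequality, $Q(J_T>w)\to0$ uniformly in $Q$. By (3.12) and (3.13), $\sup_QE^Q(H)\le x$ for large $T$, and (3.6) completes the proof. ∎

**REMARK 3.12.** In the symmetric trinomial model, $P(\xi=b)=P(\xi=-b)=p/2$ and $P(\xi=0)=1-p$ with $0<p<1$. For $x=U(qb^2)$ with $p<q<1$, Theorem 3.11 gives
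$$
\lim_{T\to\infty}\frac1T\log R_T(x)=-q\log\frac qp-(1-q)\log\frac{1-q}{1-p}.
$$
As in the general case (ii), the rate does not depend on the drift, and it depends on the payoff only through the implied variance of the capital.
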